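# Geometric Ergodicity of Probabilistic Path Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Path Hamiltonian Monte Carlo (PPHMC) samples distributions on orthant complexes, such as the space of phylogenetic trees. Its original analysis asserts ergodicity, gives no rate, and leaves the surrogate version of the sampler untreated. For potentials with bounded first and second derivatives on each orthant, we prove that both versions are geometrically ergodic if and only if a Cheeger inequality holds, whatever the step size and the number of steps. For short trajectories we determine the conductance of the exact version up to factors that depend on neither the dimension nor the number of topologies. In phylogenetics with exponential priors, the surrogate sampler is geometrically ergodic for every alignment, whereas the exact sampler needs a lower bound on pendant branch lengths as soon as two sequences differ. We also show that ergodicity itself requires a growth condition, which the original theorem omits.

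## 1. Introduction

Hamiltonian Monte Carlo (HMC) builds Metropolis proposals by integrating the motion of a particle whose potential energy is the negative log-density of the target (Duane et al., 1987; Neal, 2011). On Euclidean space, much is known about its convergence. Livingstone et al. (2019) prove geometric ergodicity for a random number of leapfrog steps, assuming that inward proposals are eventually accepted. Durmus et al. (2020) treat a fixed number of steps. They obtain irreducibility from degree theory, and geometric ergodicity for a class of $C^3$ potentials that grow like $|q|^m$ with $1<m\le2$. Related results cover the No-U-Turn sampler (Durmus et al., 2023; Gruffaz et al., 2026). For small steps and smooth targets, isoperimetry gives mixing times (Chen et al., 2020, 2023). Liu and Tong (2026) obtain spectral gaps for random walk and Langevin proposals on non-smooth targets, and list HMC among the remaining cases.

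These results do not reach phylogenetics, where the parameter is a tree topology together with its branch lengths. Tree space consists of one orthant for each topology, with three orthants meeting wherever a single internal edge has length zero (Billera et al., 2001). Dinh, Bilge, Zhang and Matsen (2017) introduced PPHMC for such spaces. Their particle chooses an orthant at random whenever it reaches a boundary, and their main result (Theorem 3.1 there) states that the chain is ergodic. They also propose a surrogate version, which performs much better in their experiments, and defer its analysis. We know of no convergence rate for either version.

Three difficulties arise. First, the force jumps between orthants, so the endpoint of a trajectory is a discontinuous function of its momentum. Second, near faces of high codimension the outcome depends on the order in which facets are hit. Third, the usual phylogenetic posterior has exponential tails, which the growth condition above excludes.

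In this paper, we show that convergence of PPHMC is governed by one isoperimetric constant $h$. For potentials with bounded derivatives, the conductance is comparable to $h$ for every step size $\epsilon$ and every number of steps $T$, so the chain is geometrically ergodic exactly when $h>0$ (Theorem 3.1). This covers the surrogate sampler and complexes of infinite diameter, and to our knowledge it is new even for ordinary HMC. For short trajectories the conductance is of order $\epsilon Th$, with dimension-free constants (Theorem 3.2). We then correct the hypotheses of the original ergodicity theorem (Proposition 3.1) and apply the results to phylogenetic posteriors (Theorem 4.1).

## 2. Mathematical framework

### 2.1 Phylogenetic posteriors

We identify an unrooted binary topology on $N\ge3$ leaves with the set $\tau$ of the $n=2N-3$ splits induced by its edges. A tree is a pair $(\tau,q)$ with $q\in[0,\infty)^\tau$. An internal edge $e$ has length $q_e$, and a pendant edge has length $\ell_0+q_e$, where $\ell_0\ge0$ is fixed. Dinh et al. take $\ell_0>0$ in their theory and regard this floor as unnecessary in practice.

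The Jukes–Cantor matrix $\Pi(\ell)$ has diagonal entries $\frac14+\frac34e^{-4\ell/3}$ and off-diagonal entries $\frac14-\frac14e^{-4\ell/3}$. Entrywise,

$$\Pi'\ge-\Pi,\qquad |\Pi'|,|\Pi''|\le2,\qquad \Pi(\ell)\ge\min(\ell,1)/6. \tag{2.1}$$

An alignment with $S\ge1$ sites has likelihood $L=\prod_sL_s\le1$. Here $L_s$ is the sum, over assignments $a$ of nucleotides to nodes that agree with site $s$ at the leaves, of $\frac14\prod_{uv}\Pi_{a_ua_v}(\ell_{uv})$. The prior makes the topology uniform and the coordinates $q_e$ independent with density $w$. We assume that $(\log w)'$ is bounded and Lipschitz on $[0,\infty)$, as it is for $w(u)=\lambda e^{-\lambda u}$.

### 2.2 Isoperimetry on orthant complexes

Let $\Gamma$ be a countable family of $n$-element sets, called topologies. Put $O_\tau=[0,\infty)^\tau$, and let $\mathcal X$ be the set of pairs $(\tau,q)$ with $\tau\in\Gamma$ and $q\in O_\tau$, with Lebesgue measure $\mu$. We write $\mathcal X_r$ for the set of points whose coordinates are all at least $r$.

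A *facet* is a set $\sigma=\tau\setminus\{e\}$. Let $\mathcal N(\sigma)$ be the set of topologies containing $\sigma$. These topologies are called *adjacent*, and their orthants are glued along $O_\sigma$. We assume that $|\mathcal N(\sigma)|\le D$; for trees, $D=3$. We need neither a global numbering of the coordinates nor a finite diameter of the adjacency graph.

A function is *continuous* if it is continuous on each orthant and its values agree on shared facets. A *test function* is bounded and Lipschitz on each orthant, but may jump across facets. For a continuous probability density $\rho$, set

$$V_\rho(f)=\int|\nabla f|\rho\,d\mu+\sum_\sigma\int_{O_\sigma}\max_{\tau,\tau'\in\mathcal N(\sigma)}|f(\tau,z)-f(\tau',z)|\,\rho(z)\,dz,$$

$$\operatorname{dev}_\rho(f)=\inf_{a\in\mathbb R}\int|f-a|\rho\,d\mu .$$

The *Cheeger constant* $h(\rho)$ is the infimum of $V_\rho(f)/\operatorname{dev}_\rho(f)$ over test functions with $\operatorname{dev}_\rho(f)>0$. It detects bottlenecks both within and between orthants. All lemmas are proved in the Appendix.

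**Lemma 2.1.** *If $\rho(\tau,q+u)\ge e^{-G|u|_1}\rho(\tau,q)$ for all $(\tau,q)$ and all $u\in O_\tau$, then $h(\rho)\le G$.*

### 2.3 The leap-prog algorithm

The target is $\pi=\rho\mu$, with $\rho$ continuous. Put $U=-\log\rho$ and $H(x,p)=U(x)+|p|^2/2$. The dynamics is driven by a potential $W$, which is $C^1$ on the part of each orthant where at most one coordinate vanishes, and which may jump across facets.

A leap-prog step consists of a *kick* $p\leftarrow p-\frac\epsilon2\nabla W$, a *drift* of duration $\epsilon$, and another kick. During a drift, $q$ moves with velocity $p$. An *event* occurs when a coordinate $q_e$ reaches zero, say with speed $u$ at the point $z\in O_\sigma$. We then draw $\tau'$ from $Z_\sigma(\tau,\cdot)$ and put $\Delta=W(\tau',z)-W(\tau,z)$.

- If $u^2>2\Delta$, the particle enters $O_{\tau'}$ with normal speed $\sqrt{u^2-2\Delta}$.
- Otherwise it is reflected into $O_\tau$ with normal speed $u$.

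The tangential momentum is unchanged. Here $Z_\sigma$ is a symmetric stochastic matrix on $\mathcal N(\sigma)$ with off-diagonal entries at least $1/D$; Dinh et al. use the uniform one. A trajectory is *degenerate* if two events coincide or an event falls at an endpoint of a drift. Any measurable rule may be used in that case.

One iteration of PPHMC draws $p\sim N(0,I)$, takes $T$ leap-prog steps, and accepts the endpoint with probability $\alpha=\min(1,e^{-\Delta H})$. We write $P$ for the resulting kernel on $\{\rho>0\}$, and

$$t=\epsilon T.$$

The *exact sampler* has $W=U$. The *surrogate sampler* has $W(\tau,q)=U(\tau,(g_\delta(q_e))_e)$, where $g_\delta(u)=(u^2+\delta^2)/(2\delta)$ for $u<\delta$ and $g_\delta(u)=u$ otherwise.

**Assumption 2.1 (Force).** On each orthant, $|\partial_eW|\le G$ for all $e$ and $\nabla W$ is $M$-Lipschitz. The jumps of $W$ across facets are at most $J$.

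**Assumption 2.2 (Target).** There is a positive continuous probability density $\rho_0$, whose logarithm is $G$-Lipschitz for the $\ell^1$ norm on each orthant, such that $\rho\le\kappa\rho_0$ on $\mathcal X$ and $\rho\ge\rho_0/\kappa$ on $\mathcal X_1$.

For the exact sampler, Assumption 2.1 implies Assumption 2.2 with $\rho_0=\rho$ and $\kappa=1$. The general form lets $\rho$ vanish on the boundary, as phylogenetic posteriors do when $\ell_0=0$.

At an event, we let the new coordinate take the place of the old one. Along a trajectory we can therefore follow $n$ coordinates. Each has at most one event per drift, so under Assumption 2.1 its speed varies during a trajectory by at most

$$b=tG+T\sqrt{2J}. \tag{2.2}$$

The *signed* version of a coordinate changes sign at each of its events. For the exact sampler, signed coordinates move linearly during drifts.

### 2.4 Conductance and convergence

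Let $P$ be $\pi$-reversible, and put $Q(dx,dy)=\pi(dx)P(x,dy)$ and $\mathcal E_P(f)=\frac12\int|f(x)-f(y)|\,dQ$. The conductance is

$$\Phi(P)=\inf_A\frac{Q(A\times A^c)}{\min(\pi(A),\pi(A^c))}=\inf_{f\text{ bounded}}\frac{\mathcal E_P(f)}{\operatorname{dev}_\rho(f)}.$$

The second equality follows by integrating over the level sets of $f$. We abbreviate $Q(A\times A^c)$ to $Q_A$, and write $\|P\|_0$ for the norm of $P$ on mean-zero functions in $L^2(\pi)$. The chain is *ergodic* if $\|P^m(x,\cdot)-\pi\|_{TV}\to0$ for $\pi$-almost every $x$. It is *geometrically ergodic* if this distance is at most $C(x)\zeta^m$, with $\zeta<1$ and $C(x)$ finite almost everywhere. We use four known facts.

- **(F1)** The spectral gap of $P$ lies between $\Phi(P)^2/2$ and $2\Phi(P)$ (Lawler and Sokal, 1988).
- **(F2)** Geometric ergodicity implies $\|P\|_0<1$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001), and hence $\Phi(P)>0$.
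- **(F3)** Let $0<s<1/2$ and $0<\phi\le1$, and suppose that $Q_A\ge\phi\,(\min(\pi(A),\pi(A^c))-s)$ for all $A$. From an initial law $\nu\le\beta\pi$, the lazy chain $(I+P)/2$ is within total variation distance $\beta s+\beta(1-\phi^2/8)^m$ of $\pi$ after $m$ steps (Lovász and Simonovits, 1993).
- **(F4)** If for $\pi\otimes\pi$-almost every $(x,x')$ there is an $m$ such that $P^m(x,\cdot)$ and $P^m(x',\cdot)$ are not mutually singular, then $P$ is ergodic (Kulik and Scheutzow, 2015, Theorem 2).

## 3. Convergence rates on orthant complexes

### 3.1 Properties of the transition kernel

We first show that the surrogate sampler has the correct target. The argument extends those of Afshar and Domke (2015) for refraction and of Dinh et al. for random paths.

**Lemma 3.1 (Reversibility).** *For Lebesgue-almost every $(x,p)$, the trajectory is almost surely nondegenerate. Kicks, and drifts of any duration, preserve Lebesgue measure on phase space. The kernel $P$ is $\pi$-reversible.*

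Next we need moves whose endpoints depend continuously on the momentum. A particle sent quickly into the interior of an orthant never returns to the boundary. On such trajectories we can use a fixed point argument, in the spirit of the degree argument of Durmus et al. (2020). Until the end of Section 3.2, constants depend only on $n,D,G,M,J,\kappa,\epsilon,T$.

**Lemma 3.2 (Uniform accessibility).** *Under Assumptions 2.1 and 2.2 there are constants $R\ge1$ and $a\in(0,1)$ with the following property. Let $x=(\tau,q)$ with $\rho(x)>0$. Suppose that either*

1. *$\tau'=\tau$, or*
2. *$\tau'\ne\tau$ is adjacent to $\tau$ across $\tau\setminus\{e\}$, and $1\le q_e\le2$.*

*Then $P(x,\cdot)\ge a\mu$ on $\{\tau'\}\times(q+[R,R+3]^n)$.*

In the other direction, the chain cannot carry much mass through a small boundary. Mangoubi et al. (2018) prove a bound of this type for the exact Hamiltonian flow on $\mathbb R^n$.

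**Lemma 3.3 (Flow bound).** *Under Assumptions 2.1 and 2.2, every test function satisfies*

$$\mathcal E_P(f)\le\kappa Dt\,e^{2nb+5nb^2}\,V_{\rho_0}(f).$$

### 3.2 Geometric ergodicity of PPHMC

**Theorem 3.1 (Geometric ergodicity).** *Let Assumptions 2.1 and 2.2 hold, and put $h=h(\rho_0)$. For every $\epsilon>0$ and $T\ge1$ there are constants $c,C>0$ such that*

$$ch\le\Phi(P)\le Ch\qquad\text{and}\qquad\|P\|_0\le1-ch^2 .$$

*Moreover, the following are equivalent:*

1. *$h>0$;*
2. *PPHMC is geometrically ergodic;*
3. *there are $C'<\infty$ and $\zeta<1$ such that, for every $x$ with $\rho(x)>0$ and every $m$,*
$$\|P^m(x,\cdot)-\pi\|_{TV}\le C'(1+\rho(x)^{-1/2})\,\zeta^m .$$

*Proof.* **Lower bounds.** We may assume that $h>0$. Let $f$ and $\tilde f$ be bounded and measurable, and put

$$F(x)=\int|\tilde f(y)-f(x)|\,P(x,dy).$$

Fix a smooth probability density $k$ supported in $[R+2,R+3]^n$ and invariant under permutations of the coordinates. Define the test function

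$$g(\tau,q)=\int\tilde f(\tau,q+u)k(u)\,du .$$

Let $x\in\{\tau\}\times(q+[0,2]^n)$ with $\rho(x)>0$. Case 1 of Lemma 3.2 covers the region of integration. Since $\int k=1$ and $\int\nabla k=0$, we get

$$|g(\tau,q)-f(x)|+|\nabla g(\tau,q)|\le CF(x). \tag{3.1}$$

Taking $x=(\tau,q)$ gives $\int|f-g|\,d\pi\le C\int F\,d\pi$. For $x\in\{\tau\}\times(q+[1,2]^n)$, Assumption 2.2 gives $\rho_0(\tau,q)\le C\rho(x)$. Averaging (3.1) over these $x$ and integrating over $(\tau,q)$ yields $\int|\nabla g|\rho_0\,d\mu\le C\int F\,d\pi$.

Now let $z\in O_\sigma$, let $\tau\ne\tau'$ belong to $\mathcal N(\sigma)$, and let $x\in\{\tau\}\times(z+[1,2]^n)$. By the two cases of Lemma 3.2, both $g(\tau,z)$ and $g(\tau',z)$ are within $CF(x)$ of $f(x)$. Hence

$$\max_{\tau'\in\mathcal N(\sigma)}|g(\tau,z)-g(\tau',z)|\,\rho_0(z)\le C\int_{[1,2]^n}(F\rho)(\tau,z+u)\,du .$$

The integral of the right side over $z$ is at most $C\int_{O_\tau}F\,d\pi$. Each orthant has $n$ facets, so $V_{\rho_0}(g)\le C\int F\,d\pi$. Since $h\le G$ by Lemma 2.1,

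$$\operatorname{dev}_\rho(f)\le\int|f-g|\,d\pi+\frac\kappa hV_{\rho_0}(g)\le\frac Ch\int F\,d\pi .$$

For $\tilde f=f$ we have $\int F\,d\pi=2\mathcal E_P(f)$, so $\Phi(P)\ge ch$. For $\tilde f=Pf$, Jensen's inequality gives $\int F\,d\pi\le2\mathcal E_{P^2}(f)$, so $\Phi(P^2)\ge ch$. The spectral gap of $P^2$ is $1-\|P\|_0^2$, and (F1) gives the bound on $\|P\|_0$.

**Upper bound.** Let $f$ be a test function and $\mathbf 1=(1,\dots,1)$. Compare $f(x)$ with $f(x+\mathbf 1)$ along the segment joining the two points. Since $\rho_0(x)\le e^{nG}\rho_0(x+s\mathbf 1)$ for $0\le s\le1$, and $x+\mathbf 1\in\mathcal X_1$,

$$\operatorname{dev}_{\rho_0}(f)\le e^{nG}\big(\kappa\operatorname{dev}_\rho(f)+\sqrt n\,V_{\rho_0}(f)\big).$$

Multiply by $\Phi(P)\le1$, and use $\Phi(P)\operatorname{dev}_\rho(f)\le\mathcal E_P(f)$ and Lemma 3.3. This gives $\Phi(P)\le Ch$.

**Equivalences.** Statement 3 implies 2, and 2 implies 1 by (F2) and the upper bound. Assume 1, and put $v=\rho^{-1/2}$. A proposal $y$ made from $(x,p)$ satisfies

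$$\alpha\le\big(\rho(y)/\rho(x)\big)^{1/2}e^{|p|^2/4}.$$

Thus $Pv\le Bv$ with $B=1+2^{n/2}$.

By Lemma 3.2, $P=a\nu+P_0$, where $\nu(x,\cdot)$ is uniform on $x+[R,R+1]^n$ and $P_0$ is a nonnegative kernel of mass $1-a$. By Assumption 2.2, the density of $\nu(x,\cdot)$ with respect to $\pi$ has $L^2(\pi)$ norm at most $Cv(x)$. For $l\le m$,

$$P^m=P_0^lP^{m-l}+a\sum_{j<l}P_0^j\,\nu P^{m-j-1}.$$

Since $P_0^jv\le B^jv$, it follows that

$$\|P^m(x,\cdot)-\pi\|_{TV}\le(1-a)^l+CB^lv(x)\|P\|_0^{m-l}.$$

Take $l=\lfloor\theta m\rfloor$, with $\theta>0$ so small that $B^\theta\|P\|_0^{1-\theta}<1$. This proves 3. ∎

The space $\mathbb R^n$ is a complex of $2^n$ orthants with $D=2$. If $Z_\sigma$ always selects the other orthant, the exact sampler is ordinary leapfrog HMC. In this case $V_\rho$ is the weighted total variation, so $h(\rho)$ is the usual Cheeger constant. It is positive for log-concave densities (Bobkov, 1999), which gives the following.

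**Corollary 3.1.** *Let $U$ be continuous on $\mathbb R^n$, with a bounded gradient that is Lipschitz on each orthant. For every $\epsilon$ and $T$, HMC is geometrically ergodic if and only if $\pi$ satisfies a Cheeger inequality. In particular, it is geometrically ergodic if $U$ is convex.*

Logistic regression with a Laplace prior is an example.

### 3.3 Sharp conductance for short trajectories

The constants in Theorem 3.1 deteriorate rapidly with $n$. For short trajectories this dependence can be removed.

**Theorem 3.2 (Sharp conductance).** *There are universal constants $c,C>0$ with the following property. Consider the exact sampler, and suppose that on each orthant $|\partial_eU|\le\Lambda$ for all $e$ and $\nabla U$ is $\Lambda^2$-Lipschitz. If $\epsilon T\le c/(\Lambda n\log 2n)$, then*

$$\frac cD\,\epsilon T\,h(\rho)\le\Phi(P)\le CD\,\epsilon T\,h(\rho).$$

In particular, the spectral gap is at least $(c\epsilon Th(\rho)/D)^2/2$.

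We follow the strategy of Lovász and Simonovits (1993), which combines isoperimetry with the overlap of nearby transition laws. We establish overlap only where at most one coordinate is small, and treat the remaining points by a drift argument. Constants in this subsection are universal.

We say that *condition $L(r,\Lambda)$* holds if $W=U$ and:

- on every set $\{q\in O_\tau:q_i\ge r/2\text{ for all }i\ne e\}$, all partial derivatives of $U$ are bounded by $\Lambda$ and $\nabla U$ is $\Lambda^2$-Lipschitz;
- $r\ge C_0t\sqrt{\log 2n}$ and $nt\Lambda\le c_0$.

The constants $C_0\ge6$ and $c_0\le1$ are fixed in the proof of the next lemma. We *unfold* two orthants adjacent across $\tau\setminus\{e\}$ by placing $O_\tau$ in $\mathbb R^n$ as usual and the other orthant as its mirror image in $\{q_e=0\}$. Let $\gamma_x=N(x,t^2I)$.

**Lemma 3.4 (Gaussian comparison).** *Assume $L(r,\Lambda)$. Let $x\in O_\tau$ satisfy $x_e>0$ and $x_i\ge r$ for $i\ne e$. Let $Y$ be the unfolded union of $O_\tau$ and another orthant adjacent across $\tau\setminus\{e\}$; if $x_e\ge r$, we also allow $Y=O_\tau$. Then $\gamma_x(Y)\ge49/50$, and for every Borel set $B\subset Y$,*

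$$P(x,B)\ge\frac1D\Big(\gamma_x(B)-\frac1{50}\Big).$$

Write $x^+=x+r\mathbf 1$ and $A^-=\{x:x^+\in A\}$.

**Lemma 3.5 (Interior expansion).** *Assume $L(r,\Lambda)$, and that $\rho(x)\le2\rho(x+u)$ for all $x$ and all $u\in[0,r]^n$. Then every Borel set $A$ satisfies*

$$\min\big(\pi(A^-),1-\pi(A^-)\big)\le CD\Big(1+\frac1{th(\rho)}\Big)Q_A,$$

*provided $h(\rho)>0$.*

**Lemma 3.6 (Escape from the boundary).** *Assume $L(r,\Lambda)$, with the derivative bounds valid on whole orthants. If $nr\Lambda$ is smaller than a universal constant, then every Borel set $A$ satisfies*

$$\pi(A)\le2\pi(A\cap\mathcal X_r)+Cn(r/t)^2Q_A .$$

*Proof of Theorem 3.2.* The upper bound is Lemma 3.3 with $\rho_0=\rho$, $\kappa=1$ and $b=t\Lambda$.

For the lower bound, assume that $h=h(\rho)>0$ and take $r=C_0t\sqrt{\log2n}$. If $c$ is small, then so is $nr\Lambda$. In particular $\rho(x+u)/\rho(x)\in[1/2,2]$ for $u\in[0,r]^n$, and Lemmas 3.5 and 3.6 apply.

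Given $A$, replace it by its complement if necessary so that $\pi(A^-)\le1/2$. Since $\pi(A\cap\mathcal X_r)\le2\pi(A^-)$, the two lemmas give

$$\pi(A)\le C\Big(D+\frac D{th}+n\log2n\Big)Q_A .$$

By Lemma 2.1, $h\le\Lambda$, so $th\,n\log2n\le c$. Therefore $\pi(A)\le CDQ_A/(th)$. ∎

### 3.4 The need for a growth condition

The ergodicity theorem of Dinh et al. places no restriction on the growth of $U$. It cannot hold in that generality, because the familiar resonance of HMC on Gaussians (Neal, 2011) survives reflection. The step that fails is their accessibility statement (Lemma 3.3 there). Sublinear growth of the force repairs the theorem, as it does in the Euclidean result of Durmus et al. (2020).

**Proposition 3.1.**

1. *Let $\Gamma$ be finite and $U=|q|^2/2+\mathrm{const}$. For $T\ge2$ and $\epsilon=2\sin(\pi/(2T))$, the exact sampler is not ergodic.*
2. *Suppose that the adjacency graph is connected and that $\rho>0$ in the interior of each orthant. Suppose also that on each orthant $\nabla W$ is locally Lipschitz and $|\nabla W|=o(|q|)$. Then PPHMC is ergodic for all $\epsilon$ and $T$.*

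The proof is in the Appendix.

## 4. Application to phylogenetics

For trees, the condition in Theorem 3.1 can be read off from the prior. Let $\bar w(u)=\int_u^\infty w$.

**Theorem 4.1.** *Let $\rho$ be the posterior density of Section 2.1 for any alignment.*

1. *Consider the surrogate sampler with $\ell_0\ge0$ and $\delta>0$, or the exact sampler with $\ell_0>0$. For all $\epsilon$ and $T$, it is geometrically ergodic if and only if $\inf_uw(u)/\bar w(u)>0$. This holds for exponential priors.*
2. *If $\ell_0=0$ and two sequences differ, the exact sampler is not geometrically ergodic for any $\epsilon$ and $T$.*
3. *Let $\ell_0=0$, $w(u)=\lambda e^{-\lambda u}$ and $\eta\in(0,1)$. Start the lazy exact sampler from a law $\nu\le\beta\pi$, and suppose that*
$$\epsilon T\le c\,(\eta/\beta)^2\,n^{-7/2}(S+\lambda)^{-3}.$$
*Then it is within total variation distance $\eta$ of $\pi$ after $C(\epsilon Th(\rho))^{-2}\log(2\beta/\eta)$ iterations. The constants $c$ and $C$ are universal.*

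Thus, without a floor on pendant lengths, the surrogate restores geometric convergence. The exact sampler loses it on sets of small mass. From a warm start, its mixing time is still polynomial in $N$, $S+\lambda$, $\beta/\eta$ and $1/h(\rho)$.

*Proof.* **Part 1.** Let $\rho_0$ be the prior. By (2.1), $L$ has bounded first and second derivatives, and $L_s\ge(\min(\ell,1)/6)^N$ when all pendant lengths are at least $\ell$. This gives Assumption 2.2. It also gives the derivative bounds of Assumption 2.1, because $g_\delta\ge\delta/2$ and $g_\delta'$ is bounded and Lipschitz. The prior term of $W$ is continuous and the likelihood term is bounded, so $J<\infty$. By Theorem 3.1, it remains to decide when $h(\rho_0)>0$.

If $\bar w\le Cw$, then every bounded Lipschitz function $\phi$ on $[0,\infty)$ satisfies

$$\int|\phi-\phi(0)|\,w\le\int|\phi'|\,\bar w\le C\int|\phi'|\,w . \tag{4.1}$$

Let $f$ be a test function, with prior mean $m_\tau$ on $O_\tau$. Resampling one coordinate at a time and using (4.1) gives $\int_{O_\tau}|f-m_\tau|\rho_0\le CV_{\rho_0}(f)$. By (4.1) again, $m_\tau$ is within $CV_{\rho_0}(f)$ of the prior mean of $f(\tau,\cdot)$ on any facet of $\tau$. The jump term of $V_{\rho_0}$ then gives $|m_\tau-m_{\tau'}|\le CV_{\rho_0}(f)$ for adjacent topologies. The adjacency graph is finite and connected (Robinson, 1971), so $h(\rho_0)>0$.

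Conversely, let $q_1$ be a pendant coordinate. Take $f=\min(1,(q_1-u)_+/\theta)$ and let $\theta\to0$. This gives $w(u)\ge h(\rho_0)\bar w(u)$ whenever $\bar w(u)\le1/2$. On the remaining bounded interval, $w$ is bounded away from zero.

**Part 2.** Suppose that leaves 1 and 2 carry different nucleotides $a_1,a_2$ at site 1. Choose a topology in which they form a cherry. Let $A_u$ be the part of its orthant where $q_1,q_2\in[u,2u]$ and all other coordinates lie in $[1,2]$. On $A_u$,

$$L_1=\sum_aC_a\Pi_{aa_1}(q_1)\Pi_{aa_2}(q_2),$$

where the $C_a$ do not depend on $q_1,q_2$ and lie between positive constants. As $u\to0$, we have $L_1=O(u)$ and $\partial_1L_1=C_{a_2}/3+O(u)$. By (2.1), $\partial_1\log L_s\ge-1$ at every site and in every topology. Hence $\partial_1U\le C$ everywhere, and $\partial_1U\le-c/u$ on $A_u$ for small $u$. Also $U\le C\log(1/u)$ on $A_u$.

Start in $A_u$ with $|p|\le K$, where $K$ is fixed. The first kick makes $p_1\ge c'/u$, and each later kick lowers $p_1$ by at most a constant. So $q_1$ has no event, and the final kinetic energy is at least $c''/u^2$. Since $U$ is bounded below, $\Delta H\to\infty$ uniformly over nondegenerate trajectories. Letting $u\to0$ and then $K\to\infty$ gives $Q_{A_u}/\pi(A_u)\to0$. Thus $\Phi(P)=0$, and (F2) applies. This is the rejection obstruction of Roberts and Tweedie (1996).

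**Part 3.** Put $G=S+\lambda$, $s=\eta/(2\beta)$ and $r=s/(nG)$. By (2.1), $\rho$ satisfies the hypothesis of Lemma 2.1. In particular $h(\rho)\le G$, and $\rho(x)\le e^s\rho(x+u)\le2\rho(x+u)$ for $u\in[0,r]^n$.

Suppose that $q_i\ge r/2$ for all $i\ne e$, and fix a site $j$. Write $L_j=\frac14\sum_{a,a'}A_a\Pi_{aa'}(q_e)B_{a'}$, where $a$ is the nucleotide at an internal endpoint of $e$. The two other edges at that endpoint have transition probabilities in $[r/12,1]$, so $\max A/\min A\le(12/r)^2$. The columns of $\Pi(q_e)$ sum to one. Replacing $\Pi(q_e)$ by the all-ones matrix therefore multiplies $L_j$ by at most $C/r^2$.

On every other edge, $|\Pi'|$ and $|\Pi''|$ are at most $(24/r)\Pi$. Thus the first partial derivatives of $L_j$ are bounded by $Cr^{-2}L_j$, and the second by $Cr^{-3}L_j$. Consequently $|\partial_iU|\le CG/r^2$ and $\|\nabla^2U\|\le CnS/r^4$ on this set. With our bound on $t$, condition $L(r,\Lambda)$ holds for $\Lambda=C\sqrt n\,G/r^2$.

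For any $A$ we have $\pi(A)\ge e^{-s}\pi(A^-)$, and likewise for $A^c$. Hence $|\pi(A)-\pi(A^-)|\le s$. Since $th(\rho)\le1$, Lemma 3.5 gives

$$Q_A\ge c\,th(\rho)\big(\min(\pi(A),\pi(A^c))-s\big),$$

and (F3) completes the proof. ∎

## 5. Conclusion

For potentials with bounded derivatives, geometric ergodicity of PPHMC is a property of the target alone. It does not depend on the step size, the trajectory length or the surrogate. For short trajectories, the Cheeger constant also determines the conductance up to dimension-free factors.

Two limitations remain. Our constants for long trajectories are poor in high dimension, so we do not prove that PPHMC is faster than a random walk. We also give no useful bound on the Cheeger constant for large alignments, and some data sets are known to create severe bottlenecks in tree space (Mossel and Vigoda, 2006). A natural next step is to extend Theorem 3.2 to trajectories that change topology many times.

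## Appendix

### A.1 The Cheeger constant

*Proof of Lemma 2.1.* Let $m(x)=\max_eq_e$. Under $\pi$, the density of $m$ at $s$ is the sum, over $\tau$ and $e$, of the integrals of $\rho$ over $\{q_e=s,\ q_i<s\text{ for }i\ne e\}$. Integrating the hypothesis over $q_e>s$ shows that this density is at most $G\pi(m>s)$.

Choose $s_0$ with $\pi(m>s_0)\le1/2$, and let $f=\min(1,(m-s_0)_+)$. This function has no jumps and has median zero. Its mean is positive by the hypothesis. Hence

$$V_\rho(f)\le G\int_{s_0}^{s_0+1}\pi(m>s)\,ds=G\operatorname{dev}_\rho(f).\qquad∎$$

### A.2 Properties of the transition kernel

*Proof of Lemma 3.1.* Consider a drift of duration $s$. Its *itinerary* lists the facets hit and the orthants in which the motion continues. There are countably many itineraries. Each defines a deterministic map on the states that can follow it nondegenerately. This map is injective, since the motion can be retraced.

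Suppose first that there is one event. Parametrize the initial state by the event time $s_1$, the point $z$, the incoming speed $u$ and the tangential momentum $p_\sigma$. Then

$$dq\,dp=u\,du\,ds_1\,dz\,dp_\sigma . \tag{A.1}$$

The same formula holds for the final state, with the outgoing speed $u'$ in place of $u$. For fixed $z$, the difference $u'^2-u^2$ is constant, so $u\,du=u'\,du'$. Thus the map preserves volume. If there are several events, we separate them by rational times. This splits the domain into countably many pieces, on each of which the map is a composition of one-event maps.

At a rational time just before a first degeneracy, the state lies in a null set: its free flight hits two facets at once, or hits one at a prescribed time. By volume preservation, the corresponding initial states form a null set, as do the initial states on the boundary.

A path and its time reversal have the same probability. Indeed, a passage from $\tau$ to $\tau'\ne\tau$ has probability $Z_\sigma(\tau,\tau')=Z_\sigma(\tau',\tau)$, and its reversal is permitted because $u'^2=u^2-2\Delta>-2\Delta$. The total probability of reflection depends only on $(\tau,z,u)$, which reversal leaves unchanged.

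Let $K$ be the drift kernel. Summing over itineraries, the measure $dx\,dp\,K((x,p),dx'dp')$ is invariant under

$$(x,p,x',p')\mapsto(x',-p',x,-p).$$

Taking marginals shows that $K$ preserves Lebesgue measure. Kicks are shears and have the same symmetry. A trajectory is a palindromic composition of kicks and drifts, so its kernel has this symmetry too. The accepted part of $Q$ is obtained by multiplying the corresponding measure by $(2\pi)^{-n/2}\min(e^{-H(x,p)},e^{-H(x',p')})$ and integrating out the momenta. It is therefore symmetric. ∎

*Proof of Lemma 3.2.* Parametrize the momentum after the first kick by $v$. In case 1 this momentum is $v$, and in case 2 it is $v$ with the sign of $v_e$ reversed. Put

$$v_0=b+1+2/\epsilon,\qquad B=tb+4,\qquad R=B+tv_0,$$

and let $\mathcal C=\{v:tv\in[R-B,R+3+B]^n\}$. Every coordinate of every $v\in\mathcal C$ is at least $v_0$.

In case 1, all velocities stay positive by (2.2), so there is no event. In case 2, coordinate $e$ reaches zero at time $q_e/v_e<\epsilon$. Since $v_e^2\ge2J+1$, the particle enters $O_{\tau'}$ with probability at least $1/D$. After that all velocities stay positive. Let $Y(v)$ be the endpoint in $O_{\tau'}$. In both cases, (2.2) gives

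$$Y(v)=q+tv+E(v),\qquad|E(v)|_\infty\le B .$$

The term 4 in $B$ accounts for the correction $-2q_e$ in case 2.

The map $Y$ is Lipschitz on $\mathcal C$, with a constant $K$ independent of $x$. Indeed, $\nabla W$ is Lipschitz, the event time and event point are Lipschitz in $v$, the jump $\Delta$ is Lipschitz along the facet, and $v_e^2-2\Delta\ge1$.

For $y\in q+[R,R+3]^n$, the continuous map $v\mapsto(y-q-E(v))/t$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, at which $Y(v)=y$. So every Borel subset $A$ of this box satisfies

$$\operatorname{Leb}\big(Y^{-1}(A)\cap\mathcal C\big)\ge K^{-n}\mu(A).$$

The density of $v$ is bounded below on $\mathcal C$, and the final kinetic energy is bounded above. Finally, $x$ and $(\tau',y)$ are joined by a path of bounded length, and $(\tau',y)\in\mathcal X_1$. Assumption 2.2 gives $\rho(\tau',y)\ge c\rho(x)$, so $\alpha$ is bounded below. ∎

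*Proof of Lemma 3.3.* Let $(x_s,p_s)$, $0\le s\le t$, be a nondegenerate trajectory started from $(x,p)$, and let $\varphi$ be the standard Gaussian density. By (2.2), $|p|^2\ge|p_s|^2-2b|p_s|_1$, and the path has $\ell^1$ length at most $t(|p_s|_1+nb)$. Hence

$$\rho(x)\varphi(p)\le\kappa\rho_0(x_s)\omega(p_s),\qquad\omega(p)=\varphi(p)e^{2b|p|_1+nb^2}. \tag{A.2}$$

A standard normal variable $\xi$ satisfies $\mathbb Ee^{\theta|\xi|}\le e^{\theta+\theta^2/2}$ for $\theta\ge0$. By Cauchy–Schwarz, $\int|a\cdot p|\,\omega(p)\,dp\le|a|K$ for all $a\in\mathbb R^n$, where $K=e^{2nb+5nb^2}$.

For almost every trajectory, $|f(x_t)-f(x)|$ is at most $\int_0^t|\nabla f(x_s)\cdot p_s|\,ds$ plus the sum of the absolute jumps of $f$ at events. We integrate this against $\rho(x)\varphi(p)\,dx\,dp$ and the random choices, using (A.2) and the invariance of Lebesgue measure. The first term contributes at most $\kappa tK\int|\nabla f|\rho_0\,d\mu$.

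For the second term, divide each drift into $m$ equal intervals. For a given trajectory and large $m$, each interval contains at most one event, which is reached by free flight from its left endpoint. By (A.1) and Fatou's lemma, events at $O_\sigma$ arriving from $O_\tau$ have total intensity at most $t|p_e|\,dz\,dp$. There are at most $D$ choices of $\tau$. So the second term contributes at most $\kappa DtK$ times the jump term of $V_{\rho_0}(f)$. Since $\alpha\le1$, the lemma follows. ∎

### A.3 Short trajectories

*Proof of Lemma 3.4.* We choose a small $\theta>0$, and then $c_0$ small and $C_0$ large in terms of $\theta$. The bound on $\gamma_x(Y)$ follows from the Gaussian tail bound and a union bound. If $Y=O_\tau$, we unfold $O_\tau$ with its own mirror image.

Let $F$ be the gradient of the unfolded potential on $\{q:q_i\ge r/2\text{ for }i\ne e\}$. Since $U$ is continuous, its tangential derivatives agree on $\{q_e=0\}$. Thus, off this hyperplane,

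$$|F(y)-F(y')|\le\Lambda^2|y-y'|+2\Lambda\,\mathbb 1\{y_ey'_e<0\}. \tag{A.3}$$

Let $v$ be the momentum after the first kick. Its law is within total variation distance $\sqrt n\,t\Lambda\le c_0$ of $\gamma=N(0,I)$. At the cost of this error, we take $v\sim\gamma$. The unfolded positions are

$$q_j=x+j\epsilon v-\epsilon^2\sum_{0<l<j}(j-l)F(q_l). \tag{A.4}$$

Each of the two branches of $F$ extends to a $\Lambda^2$-Lipschitz field on $\mathbb R^n$, by composing with the projection onto its convex domain. Suppose that we prescribe the branch used at each step of (A.4). Then

$$v\mapsto q_j-j\epsilon v\quad\text{is }j\epsilon t^2\Lambda^2\text{-Lipschitz}. \tag{A.5}$$

This follows by induction. If $q_l$ is $2l\epsilon$-Lipschitz for $l<j$, then the last term of (A.4) has Lipschitz constant at most $2\epsilon^3\Lambda^2\sum_ll(j-l)\le j^3\epsilon^3\Lambda^2$.

**A set of good momenta.** Let $\Omega_0$ be the set of $v$ with

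$$|v|_\infty\le r/(4t),\qquad|v|_1\le n/\theta,\qquad2\theta\le|v_e|\le1/\theta .$$

Then $\gamma(\Omega_0)\ge1-C\theta$. All velocities differ from $v$ by at most $t\Lambda\le\theta$ in each coordinate. For $v\in\Omega_0$, the path therefore stays in the domain of $F$, and its $e$-th coordinate is monotone with speed in $[\theta,2/\theta]$. Let $\Omega$ be the set of $v\in\Omega_0$ such that $|q_{j,e}|\ge\theta\epsilon$ for $1\le j\le T$.

For $v\in\Omega_0\setminus\Omega$, let $j$ be the first index at which this fails. By monotonicity, all earlier positions have positive $e$-th coordinate. So $q_j$ agrees with the value obtained by always using the branch of $O_\tau$. By (A.5), the $e$-th coordinate of that value increases in $v_e$ with slope at least $j\epsilon/2$. A given $j$ therefore occurs with probability at most $2\theta/j$.

The motion must be toward the facet, and the bounds on its speed give

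$$(j-1)\theta\epsilon<x_e<3j\epsilon/\theta .$$

So either $j=1$, or $j$ lies in an interval, determined by $x$, whose endpoints have ratio $6/\theta^2$. Summing $2\theta/j$ over these indices gives

$$\gamma(\Omega)\ge1-C\theta\log(1/\theta),$$

uniformly in $T$.

**Injectivity.** Suppose that $v,v'\in\Omega$ have the same endpoint. The differences $d_j=q_j-q'_j$ satisfy $d_0=d_T=0$ and

$$d_{j+1}-2d_j+d_{j-1}=-\epsilon^2\big(F(q_j)-F(q'_j)\big).$$

The Green's function of this boundary value problem is bounded by $T/4$. Let $d=\max_j|d_j|$, and let $m$ be the number of indices at which the two paths lie on opposite sides of the facet. By (A.3),

$$d\le\frac{\epsilon t}4\,(T\Lambda^2d+2\Lambda m),\qquad\text{so}\qquad d\le m\epsilon t\Lambda .$$

By monotonicity, these $m$ indices are consecutive, and the same path is on the negative side at all of them. At the last one, its $e$-th coordinate is at most $-m\theta\epsilon$. Thus $d\ge m\theta\epsilon$. Since $t\Lambda<\theta$, we conclude that $m=0$. Hence $d=0$ and $v=v'$.

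**Comparison of measures.** Put $\Theta(v)=(q_T-x)/t$, and partition $\Omega$ according to the sequence of branches used. By (A.5), on each piece $\Theta$ multiplies volume by at least $(1-t^2\Lambda^2)^n\ge1-c_0^2$. Since $|\Theta(v)-v|_\infty\le t\Lambda$, we also have

$$\varphi(\Theta(v))\ge e^{-c_0/\theta-c_0^2}\varphi(v).$$

By injectivity, the images of the pieces are disjoint. For small $c_0$, every Borel set $\Omega'\subset\Omega$ thus satisfies $\gamma(\Theta(\Omega'))\ge(1-\theta)\gamma(\Omega')$. Applying this to $\{v\in\Omega:q_T\notin B\}$ gives

$$\gamma(v\in\Omega:q_T\in B)\ge\gamma(\Omega)-\frac{1-\gamma_x(B)}{1-\theta}\ge\gamma_x(B)-C\theta\log(1/\theta).$$

Each such path has at most one event, and has none if $B\subset O_\tau$. The algorithm follows it with probability at least $1/D$. Bounding the changes in potential and kinetic energy separately gives $|\Delta H|\le Ct\Lambda(|v|_1+nt\Lambda)\le Cc_0/\theta$. For suitable $\theta$ and $c_0$, the total error is less than $1/50$. ∎

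*Proof of Lemma 3.5.* Let $\Xi$ be the set of points from which the chain changes its membership in $A$ with probability at least $1/(10D)$. By Markov's inequality, $\pi(\Xi)\le20DQ_A$. For $y$ and $Y$ as in Lemma 3.4,

$$y\notin\Xi\quad\Longrightarrow\quad|\gamma_y(A\cap Y)-\mathbb 1_A(y)|<1/5. \tag{A.6}$$

Indeed, the part of $Y$ on the other side of the partition $\{A,A^c\}$ from $y$ has $\gamma_y$-mass less than $1/10+1/50$, and $\gamma_y(Y^c)\le1/50$.

For $x\in O_\tau$, define

$$g(x)=\gamma_{x^+}(A\cap O_\tau),\qquad f=\min\big(1,(3g-1)_+\big).$$

For every Borel set $B$, the function $y\mapsto\gamma_y(B)$ is $1/t$-Lipschitz. So $f$ is a test function and $|\nabla f|\le3/t$. If $x^+\notin\Xi$, then (A.6) gives $f(x)=\mathbb 1_{A^-}(x)$ and $\nabla f(x)=0$. Since $\pi(x:x^+\in\Xi)\le2\pi(\Xi)$,

$$\int|f-\mathbb 1_{A^-}|\,d\pi\le2\pi(\Xi),\qquad\int|\nabla f|\,d\pi\le\frac6t\pi(\Xi).$$

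Now suppose that $f(\tau,z)\ne f(\tau',z)$ at a point $z\in O_\sigma$. Unfold the two orthants to obtain $Y$, and consider the segment of length $2r$ from $(\tau,z)^+$ to $(\tau',z)^+$. At its endpoints, $\gamma_y(A\cap Y)$ is within $1/50$ of $g(\tau,z)$ and $g(\tau',z)$, respectively. These two numbers are not both at most $1/3$, and not both at least $2/3$. Hence $\gamma_y(A\cap Y)$ takes a value in $[0.3,0.7]$ on the segment. It stays in $[1/4,3/4]$ on a subsegment of length $t/20$. By (A.6), this subsegment lies in $\Xi$, except possibly for one point on the facet.

Along the segment, $\rho\ge\rho(z)/2$. As $z$ varies, the segments sweep out the slabs $\{q_e<r,\ q_i\ge r\text{ for }i\ne e\}$, and slabs belonging to different facets are disjoint. By Fubini's theorem, the jump term of $V_\rho(f)$ is at most $40\pi(\Xi)/t$. Therefore

$$\min\big(\pi(A^-),1-\pi(A^-)\big)=\operatorname{dev}_\rho(\mathbb 1_{A^-})\le\Big(2+\frac{46}{th(\rho)}\Big)\pi(\Xi).\qquad∎$$

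*Proof of Lemma 3.6.* Fix a point $x=(\tau,q)$ from which trajectories are almost surely nondegenerate. Let $k$ be the number of its coordinates that are less than $r$. We work in signed coordinates, in which every velocity $v_e$ stays within $t\Lambda$ of the initial momentum $p_e$.

**Energy error.** Consider one step with drift velocity $v$, and let $F(s)$ be the signed gradient at time $s\in[0,\epsilon]$. The change in $H$ is

$$\int_0^\epsilon v\cdot\Big(F(s)-\frac{F(0)+F(\epsilon)}2\Big)ds+\frac{\epsilon^2}8\big(|F(\epsilon)|^2-|F(0)|^2\big).$$

The last term telescopes over the trajectory. Between events, $F$ is $\Lambda^2|v|$-Lipschitz. At an event of coordinate $e$, only $F_e$ jumps, and by at most $2\Lambda$. So the integral is bounded in absolute value by $\epsilon^2\Lambda^2|v|^2+2\epsilon\Lambda\sum|v_e|$, where the sum runs over the events of the step.

A coordinate with $|p_e|\le t\Lambda$ contributes at most $4t^2\Lambda^2$ through all its events together. Any other coordinate has at most one event, which requires $q_e\le2t|p_e|$. Over the whole trajectory, therefore,

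$$|\Delta H|\le Ct^2\Lambda^2(|p|^2+n)+4t\Lambda\sum_e|p_e|\,\mathbb 1\{q_e\le2t|p_e|\}.$$

Since $r/t\ge6\sqrt{\log2n}$, each term of the sum with $q_e\ge r$ has $L^2$ norm at most $1/n$. The other $k$ terms have $L^2$ norm at most one. As $nt\Lambda\le1$, we obtain

$$\|1-\alpha\|_2\le\|\Delta H\|_2\le Ct\Lambda(k+1). \tag{A.7}$$

**Drift away from the boundary.** Let $\psi$ be the even convex $C^1$ function with $\psi(0)=0$ and $\psi''=r^{-1}\mathbb 1_{[-2r,2r]}$. Then $|\psi'|\le2$. Put

$$\Psi(x)=\sum_e\psi(q_e),\qquad Z=\sum_e\big(\psi(q_e+tp_e)-\psi(q_e)\big),\qquad m=\mathbb EZ .$$

The proposal $y$ satisfies $|\Psi(y)-\Psi(x)-Z|\le2nt^2\Lambda$. By independence, $\operatorname{Var}Z\le4nt^2$. Each summand of $Z$ has mean between $0$ and $t^2/(2r)$. If $q_e<r$, its mean is at least $\frac{t^2}{2r}\mathbb E[p_e^2;|p_e|\le2]\ge\frac{t^2}{4r}$. Thus $kt^2/(4r)\le m\le nr$.

When $nr\Lambda$ is small enough, (A.7) gives $\mathbb E\alpha\ge1/2$ and

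$$P\Psi(x)-\Psi(x)\ge m\,\mathbb E\alpha-2\sqrt n\,t\,\|1-\alpha\|_2-2nt^2\Lambda\ge\frac{t^2}r\Big(\frac k{10}-\frac1{100}\Big). \tag{A.8}$$

We may also assume that $2nt^2\Lambda\le nr$. Since $(a-a')_+\le a^2/(4a')$ for $a'>0$,

$$\mathbb E\big(\Psi(y)-\Psi(x)-102nr\big)_+\le\mathbb E(Z-m-100nr)_+\le\frac{t^2}{100r}.$$

By symmetry of $Q$, the integral of $\Psi(y)-\Psi(x)$ over $A\times A$ vanishes. Hence

$$\int_A(P\Psi-\Psi)\,d\pi=\int_{A\times A^c}\big(\Psi(y)-\Psi(x)\big)\,dQ\le102\,nr\,Q_A+\frac{t^2}{100r}\pi(A).$$

Outside $\mathcal X_r$ we have $k\ge1$. Comparing with (A.8) gives

$$\pi(A\setminus\mathcal X_r)\le\tfrac15\pi(A)+1020\,n(r/t)^2Q_A,$$

which implies the lemma. ∎

### A.4 Growth of the potential

*Proof of Proposition 3.1.* For part 1, the signed coordinates follow the ordinary leapfrog recursion of the harmonic oscillator. Since $1-\epsilon^2/2=\cos(\pi/T)$, their value after $j$ steps is

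$$q\cos(j\pi/T)+\epsilon p\,\frac{\sin(j\pi/T)}{\sin(\pi/T)} .$$

At $j=T$ this equals $-q$, for every $p$ and every choice of topologies. So the chain conserves $|q|$ and is not ergodic.

For part 2, fix topologies $\tau,\tau'$ that are equal or adjacent, and a compact set of starting points in the interior of $O_\tau$. Use the momenta from the proof of Lemma 3.2, now with $tv\in[R/2,3R]^n$, and let $R\to\infty$. Within distance $O(R)$ of the origin, the forces in the two orthants are $o(R)$ and the jump of $W$ between them is $o(R^2)$. By induction over the $T$ steps, the trajectory stays within distance $O(R)$, and its speeds are $v_i+o(R)$. The events are therefore as in that proof, and $Y(v)=tv+o(R)$ uniformly.

The same fixed point and Lipschitz arguments now apply. For each large $R$, they show that $P(x,\cdot)$ dominates a positive multiple of $\mu$ on $\{\tau'\}\times[R,2R]^n$, uniformly over the compact set.

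Given interior points $x$ and $x'$, choose two walks of equal length $m\ge1$ in the adjacency graph, with pauses allowed, from their topologies to a common topology. Apply the preceding statement along both walks, choosing a common, sufficiently large $R$ at each step. Then $P^m(x,\cdot)$ and $P^m(x',\cdot)$ dominate a positive multiple of $\mu$ on the same cube. Lemma 3.1 and (F4) give ergodicity. ∎
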